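# A Screened GME Matrix for Optimal Jump Recovery in the LiGME Model with Smooth Convex Data Fidelity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which generalized Moreau enhancement (GME) matrix lets an overall convex total variation model find the jumps of a piecewise constant signal. We show that the greatest admissible matrix creates false jumps on a staircase, under Gaussian or Poisson noise and for every choice of the parameters. We propose instead a *screened* matrix, built from the curvature of the data fidelity function. The resulting convex model localizes all $k$ jumps at the minimax rate. Under Gaussian noise it recovers them exactly once their heights exceed $\sigma\sqrt{(8+o(1))\log k}$, and no estimator improves the constant $8$. The Poisson likelihood attains the corresponding sharp threshold at high counts. These results need a condition on the spacing of the jumps. For exact recovery under Gaussian noise we prove that, up to a constant factor, no GME matrix can weaken it.

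## 1 Introduction

Let a piecewise constant signal $x^\star\in\mathbb R^n$ be observed as $y=x^\star+\varepsilon$. Yata, Kume and Yamada [1] estimate such a signal by the following instance of their cLiGME-SCF model, in which $D$ is the first-order difference matrix.

**Problem 1.** Let $\Pi=\prod_i\Pi_i$ be a product of closed intervals, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succeq O$ be nonzero, and let $\kappa\ge1$. Let $f_i\in C^2(\mathbb R)$ satisfy $\lambda_i\le f_i''\le\kappa\lambda_i$. For $\mu>0$ and a GME matrix $B$, consider
$$
\underset{x\in\Pi}{\text{minimize}}\quad J(x):=\sum_{i=1}^nf_i(x_i)+\mu\Big(\|Dx\|_1-\min_v\big[\|v\|_1+\tfrac12\|B(Dx-v)\|^2\big]\Big)
$$
under the overall convexity condition
$$
D^*MD\preceq\Lambda,\qquad M:=\mu B^*B. \tag{1.1}
$$

The regularizer is the GME function of [2, 3]. It is nonconvex in general, but (1.1) makes $J$ convex [1, Proposition 2]. We use two observation models.

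* **(G)** The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $f_i(t)=\frac12(t-y_i)^2$, $\Pi_i=\mathbb R$ and $\lambda_i=\kappa=1$.
* **(P)** The $y_i$ are independent Poisson variables with means $x_i^\star$, and $f_i(t)=t-y_i\log t$ on $\Pi_i=[l,h]\subset(0,\infty)$. Outside $\Pi_i$, $f_i$ is continued by the quadratic extrapolation of [1, Proposition 4]. Here $\lambda_i=y_i/h^2$, which may vanish, and $\kappa=h^2/l^2$.

The Poisson experiment of [1, Section 5.1.3] has a target with 5 jumps. Total variation (TV) returns 22.9 jumps on average, and the enhanced model still returns 18.1. The matrix $B$ there comes from an algebraic design of Schur complement type [2, 4]. Such a design takes $M$ to be a fraction $\theta$ of the greatest matrix satisfying (1.1), with $\theta=0.99$ in [1]. This leads to two questions.

* **(Q1)** Are false jumps the price of overall convexity, or are they caused by taking $M$ as large as possible?
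* **(Q2)** How well can the best GME matrix recover jumps, compared with an arbitrary estimator?

**Remark 1 (Related works on the questions).**

(a) TV is known to produce false jumps between two true jumps of the same sign [5, 6]. Rojas and Wahlberg [5] explain this by a dual random walk that is pinned to its boundary. We extend their argument to the greatest GME matrix, which in the least squares case gives the Moreau-enhanced TV of [7].

(b) Separable convexity-preserving penalties on $Dx$ were proposed in [8, 9]. The closest recovery guarantee that we know is [9, Theorem 2], which covers staircases with sufficiently high jumps. We show that separable GME penalties need heights of order $\sigma\sqrt n$. The heights required by our design do not grow with $n$.

(c) Selesnick, Lanza, Morigi and Sgallari [10] design $B$ from a high-pass filter in the least squares case, and show by experiments that this choice matters. Our matrix is of this type when $\Lambda=\mathrm{Id}$, so the idea of discarding low frequencies is theirs. The design for general $\Lambda$ and the recovery theory appear to be new.

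(d) The localization rate $\sigma^2\delta^{-2}\log k$ for $k$ jumps of height $\delta$ is attained by combinatorial and multistage procedures; see [11] and its references. Those procedures adapt to $\delta$ and need less spacing than ours. Here the rate, and the sharp constant for exact recovery, are attained by the minimizer of one convex function without post-processing.

We answer (Q1) in Section 3. The greatest matrix fails on staircases (Theorem 1), while a smaller, screened matrix localizes every jump for any fidelity in Problem 1 (Theorem 2). We answer (Q2) by the lower bounds of Section 4 and the upper bounds of Section 5, which meet in Corollary 1. Section 2 collects preliminaries, and the longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

For integers $\alpha<\beta$, $(\alpha,\beta]$ denotes $\{\alpha+1,\dots,\beta\}$. We have $(Dx)_j=x_{j+1}-x_j$, and we call $j$ a *jump* of $x$ if $(Dx)_j\ne0$.

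The target has $k\ge1$ jumps $\tau_1<\dots<\tau_k$, and we put $\tau_0=0$ and $\tau_{k+1}=n$. It equals $a_m$ on the *segment* $(\tau_m,\tau_{m+1}]$. We write $s_m=\operatorname{sign}(a_m-a_{m-1})$. All heights $|a_m-a_{m-1}|$ are at least $\delta>0$, and all segment lengths lie in $[n_{\min},n_{\max}]$.

**Definition 1.** Let $r\ge1$ be an integer. A jump $j$ of $x$ *matches* $\tau_m$ if $|j-\tau_m|<r$ and $\operatorname{sign}(Dx)_j=s_m$. We call $x$ *$r$-localizing* if each of its jumps matches some $\tau_m$ and each of $\tau_1,\dots,\tau_k$ is matched. We call $x$ *exact* if it is $1$-localizing, that is, if $\operatorname{sign}(Dx)=\operatorname{sign}(Dx^\star)$.

### 2.2 Optimality condition

The regularizer equals $\mu\|Dx\|_1-E(Dx)$, where
$$
E(z):=\min_v\big[\mu\|v\|_1+\tfrac12\langle M(z-v),z-v\rangle\big].
$$
The function $E$ is convex and is touched from above at every point by a quadratic, so it is differentiable. For $z=Dx$ and any minimizer $v$,
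$$
p:=\nabla E(z)=M(z-v)\in\mu\,\partial\|\cdot\|_1(v). \tag{2.1}
$$
If $x$ solves Problem 1, there is $u\in\mu\,\partial\|\cdot\|_1(Dx)$ such that $S:=u-p$ satisfies
$$
S_i-S_{i-1}=f_i'(x_i) \tag{2.2}
$$
whenever $x_i\in\operatorname{int}\Pi_i$. Here $u$, $p$ and $S$ are set to zero at the indices $0$ and $n$. Conversely, if such a $u$ satisfies (2.2) for all $i$, then $x$ minimizes the convex function $J$ over $\mathbb R^n$.

### 2.3 Selected facts on random walks

**Fact 1.**

(a) (Sparre Andersen; see [12].) For a walk with $N$ i.i.d. continuously distributed steps, the expected number of faces of length $j\le N$ of its greatest convex minorant is $1/j$.

(b) ([13].) The projection of a standard Gaussian vector onto the cone of nondecreasing vectors in $\mathbb R^N$ has expected squared norm $\sum_{j\le N}1/j$.

(c) (Maximal Chernoff bounds.) Let $Z_j$ be a walk with i.i.d. steps that are $N(0,\sigma^2)$, or centered Poisson with parameter $a$. Put $\psi(c)=c^2/(2\sigma^2)$ or $\psi(c)=c^2/(2a+2c/3)$, respectively. For $c>0$ and either sign, each of the events
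$$
\{\exists j\le N:\ \pm Z_j\ge cN\},\qquad\{\exists j\ge N:\ \pm Z_j\ge cj\}
$$
has probability at most $e^{-N\psi(c)}$. This is Ville's inequality for the exponential martingale, with Bernstein's bound in the Poisson case.

## 3 Screened GME matrix and jump recovery

### 3.1 Proposed design and its overall convexity

We measure position by accumulated curvature: $t_j:=\sum_{i\le j}\lambda_i$ and $T:=t_n$. For a *screening length* $\omega\in(0,\infty]$, let $G_\omega$ be the Dirichlet Green function of $-d^2/dt^2+\omega^{-2}$ on $[0,T]$. It is symmetric, and for $s\le t$,
$$
G_\omega(s,t)=\omega\,\frac{\sinh(s/\omega)\sinh((T-t)/\omega)}{\sinh(T/\omega)},\qquad G_\infty(s,t)=\frac{s(T-t)}T .
$$
Put $M_\omega:=[G_\omega(t_j,t_{j'})]_{j,j'=1}^{n-1}$. The **screened design** is
$$
M=\mu B^*B=\theta M_\omega,\qquad 0<\theta<1,\quad\omega<\infty. \tag{3.1}
$$

**Proposition 1 (Overall convexity).** $M_\infty$ is the greatest symmetric matrix satisfying (1.1), and $O\preceq M_\omega\preceq M_\infty$.

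*Proof.* See Appendix A. ∎

Algorithm 1 of [1] uses $B$ only through $B^*B$, so it applies unchanged. A product with $M_\omega$ takes two cumulative sums.

### 3.2 Failure of the greatest and the diagonal designs

**Theorem 1 (False jumps on a staircase).** Let $n=3d$, let $x^\star$ have three segments of length $d$ with levels $a_0<a_1<a_2$, and let $r<d/2$. The parameters below may depend on both $y$ and $x^\star$.

(a) Consider the event that Problem 1 with $M=\theta M_\infty$ has an $r$-localizing minimizer for some $\mu>0$ and $\theta\in[0,1]$. Under (G), its probability is at most $4r/(d-2r)$, whatever the levels and $\sigma>0$. Under (P) with fixed levels, its probability tends to $0$ as $d\to\infty$ with $r=o(d)$.

(b) Under (G), let $d\to\infty$, $r=o(d)$ and $a_2-a_0=o(\sigma\sqrt d)$. The probability that some $\mu$ and some diagonal $M$ satisfying (1.1) yield an $r$-localizing minimizer tends to $0$.

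*Proof.* See Appendix B. ∎

### 3.3 Localization by the screened design

The next result is deterministic. Write $\xi_i:=f_i'(x_i^\star)$, $T_m:=t_{\tau_m}$ and $\gamma:=\mu/\omega$.

**Assumption 1.** For some $\rho\in(0,1/100]$:

(i) $\theta\delta\ge2(1+3\rho)\gamma$;

(ii) $T_{m+1}-T_m\ge(8\kappa+\log(1/\rho))\,\omega$ for $0\le m\le k$;

(iii) $|\sum_{i\in I}\xi_i|\le\rho\mu/2$ for every interval $I$ contained in a segment.

Define the *windows* $W_m:=\{j:|t_j-T_m|\le\rho\omega\}$ for $1\le m\le k$. With $W_0=\{0\}$ and $W_{k+1}=\{n\}$, the $m$-th *core* is $(\max W_m,\min W_{m+1}]$. Put $\eta:=\rho\gamma/\kappa$.

**Theorem 2 (Localization of all jumps).** Under (3.1) and Assumption 1, $J$ has a minimizer over $\mathbb R^n$, and every such minimizer $x$ has the following properties.

(a) All jumps of $x$ lie in $W_1\cup\dots\cup W_k$. Each of these windows contains a jump, and the jumps in $W_m$ have sign $s_m$. On the $m$-th core, $|x_i-a_m|\le\eta$.

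(b) Let $j\in W_m\setminus\{\tau_m\}$ be a jump, and let $I$ be $(\tau_m,j]$ or $(j,\tau_m]$. Then
$$
s_m\operatorname{sign}(j-\tau_m)\sum_{i\in I}\xi_i\ \ge\ (1-8\rho)\,\gamma\sum_{i\in I}\lambda_i. \tag{3.2}
$$

(c) If $x$ is exact, its value on each segment minimizes the sum of the $f_i$ over that segment.

If one such minimizer lies in $\Pi$, every solution of Problem 1 has these properties.

*Proof.* See Appendix C. ∎

**Remark 2 (Why a smaller matrix is better).** A jump can occur only where $u=p+S$ reaches $\pm\mu$, and $S$ behaves like a random walk. With $M_\infty$, the vector $p$ equals $\mu$ throughout the stretch between two high upward jumps, which leaves no room for $S$. With screening, $p$ leaves the boundary with slope about $\gamma$. This slope is the drift in (3.2). By Assumption 1(i) it can be almost $\delta/2$, which under (G) is the drift in the likelihood ratio between two jump positions.

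## 4 Limits of all GME matrices and of all estimators

Assumption 1 forces $\delta n_{\min}$ to dominate the noise accumulated over the longest segment. The next theorem shows that every GME matrix has this limitation. Under (G), condition (1.1) is also necessary for the convexity of $J$ [2, Proposition 1], so the theorem covers every convex instance of the model.

**Theorem 3 (Necessary spacing).** Assume (G), let $k$ be even, and let $r\le n_{\min}/4$. Let $x^\star$ alternate between zero segments of length $n_{\max}$ and pulses of height $\delta$ and length $n_{\min}$, starting and ending at zero. Suppose that, with probability at least $1/2$, some pair $(\mu,B)$ satisfying (1.1) yields an $r$-localizing minimizer. The pair may depend on $y$ and $x^\star$. Then, with absolute constants $c,C>0$,
$$
\delta n_{\min}\ \ge\ c\,\sigma\sqrt{n_{\max}\log k}-C\sigma\sqrt{n_{\min}\log(2r)}.
$$

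*Proof.* See Appendix D. ∎

The following standard testing bound applies to arbitrary estimators.

**Proposition 2.** Let $n=(k+1)d$ with $d\ge4r$. Consider the $2^k$ signals that alternate between the levels $a$ and $a+\delta$, with $\tau_m\in\{md,\,md+2r-1\}$. Let $e_r$ be the Bayes error of testing these two levels from $2r-1$ samples under equal priors. Every estimator is $r$-localizing with probability at most $(1-e_r)^k$ for one of these signals.

*Proof.* The sets $\{j:|j-\tau|<r\}$ for the $2k$ candidate positions $\tau$ are disjoint. Hence an $r$-localizing estimate identifies every $\tau_m$. Under the uniform prior, this amounts to passing $k$ independent binary tests, each with Bayes error $e_r$. ∎

## 5 Applications to Gaussian and Poisson denoising

Fix $\rho\in(0,1/100]$ and a confidence parameter $R\ge1$. Put $V=\sigma^2$ under Gaussian noise and $V=1/l$ under Poisson noise. We use (3.1) with
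$$
\theta=1-\rho,\qquad\gamma=\frac{\theta\delta}{2(1+3\rho)},\qquad\mu=\frac8\rho\sqrt{Vn_{\max}R},\qquad\omega=\frac\mu\gamma. \tag{5.1}
$$

### 5.1 Gaussian denoising

**Theorem 4.** Assume (G), (5.1) and
$$
\delta n_{\min}\ge17\rho^{-1}\big(8+\log(1/\rho)\big)\,\sigma\sqrt{n_{\max}R}.
$$
For every $r\ge1$, the solution of Problem 1 is $r$-localizing except with probability at most
$$
2(k+1)e^{-R}+2k\exp\Big(-(1-12\rho)^2\frac{r\delta^2}{8\sigma^2}\Big).
$$

*Proof.* See Appendix E. ∎

In Proposition 2, $e_r=\Pr\big(N(0,1)>\delta\sqrt{2r-1}/(2\sigma)\big)$. As $k\to\infty$ and $\rho\to0$, the radius $r\approx8\sigma^2\delta^{-2}\log k$ given by Theorem 4 is therefore within a factor $2+o(1)$ of the best possible.

### 5.2 Poisson denoising

Besides (P), we consider a variant **(P′)** with the sample-wise intervals $\Pi_i=[y_i/(1+\rho),(1+\rho)y_i]$, outside which the Poisson loss is again extrapolated quadratically. Then $\lambda_i=(1+\rho)^{-2}/y_i$ and $\kappa=(1+\rho)^4$. Observations for which a model is undefined count as failures.

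**Theorem 5.** Let the levels lie in $[l,h]$. Assume (5.1) and $\delta n_{\min}\ge C\sqrt{hn_{\max}R}$, where $C$ is a sufficiently large constant depending only on $\rho$ and $h/l$.

(a) Under (P), suppose that the levels lie in $[l+\rho\delta,h-\rho\delta]$. For every $r\ge1$, all solutions of Problem 1 are $r$-localizing except with probability at most
$$
2(k+1)e^{-R}+2k\exp\Big(-(1-12\rho)^2\Big(\frac l{h+\delta/2}\Big)^3\frac{r\delta^2}{8h}\Big).
$$

(b) Under (P′), suppose that $\delta\le l$. The solution of Problem 1 is exact except with probability at most
$$
2(k+1)e^{-R}+2ne^{-\rho^2l/19}+2k\exp\Big(-\frac{(1-15\rho)^2\delta^2}{8(h+\delta/6)}\Big).
$$

*Proof.* See Appendix E. ∎

Part (a) concerns the Poisson model of [1] with only the matrix $B$ changed.

### 5.3 Sharp threshold for exact recovery

**Corollary 1.** Let $k\to\infty$ and fix $\zeta\in(0,8)$. Put $\nu=\sigma^2$ under Gaussian noise. Under Poisson noise put $\nu=h$, where the levels lie in $[l,h]$, the ratio $h/l>1$ is fixed, and $l/\log n\to\infty$.

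(a) Let $\delta^2=(8+\zeta)\nu\log k$ and $n_{\min}\ge C\sqrt{n_{\max}}$, where $C$ is large in terms of $\zeta$ and, under Poisson noise, $h/l$. Then the screened design for (G) or (P′) gives an exact solution with probability tending to $1$.

(b) Let $\delta^2=(8-\zeta)\nu\log k$. For every estimator there are signals, with segment lengths differing by at most $2$, on which it is exact with probability tending to $0$.

(c) Under (G), let $\delta^2=O(\sigma^2\log k)$ and $4\le n_{\min}=o(\sqrt{n_{\max}})$. For large even $k$, no choice of $(\mu,B)$ satisfying (1.1) is exact with probability at least $1/2$ on the signal of Theorem 3.

*Proof.* For (a), apply Theorem 4 or Theorem 5(b) with $r=1$, $R=2\log k$ and $\rho$ small. Note that $\delta=o(l)$ in the Poisson case.

For (b), apply Proposition 2 with $r=1$, taking $a=h-\delta$ in the Poisson case. The Bayes test is a threshold test, so one of its two errors includes a one-sided deviation by more than $\delta/2$. The Gaussian tail estimate, or the moderate deviation estimate for Poisson variables with $\sqrt h\ll\delta\ll h$, gives $e_1\ge\exp(-(1+o(1))\delta^2/(8\nu))$. Hence $ke_1\to\infty$.

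Part (c) is Theorem 3 with $r=1$. ∎

## 6 Conclusion

The false jumps of the enhanced TV model on staircases come from the choice of the GME matrix, not from overall convexity. With a screened matrix, the model reaches the exact recovery threshold of arbitrary estimators.

The design needs a lower bound on the jump heights and an upper bound on the segment lengths. The constants in the spacing conditions are not optimized and do not cover the small experiment of [1]; we report no numerical experiments. The necessity of the spacing condition is proved only for Gaussian noise.

## Appendix A. Proof of Proposition 1 and a preliminary lemma

For $x\in\mathbb R^n$, let $X$ be the step function equal to $x_i$ on $(t_{i-1},t_i)$. The Dirichlet principle gives
$$
\langle M_\omega z,z\rangle=\max_{Q\in H_0^1(0,T)}\Big[2\sum_jz_jQ(t_j)-\int_0^T\big(Q'^2+\omega^{-2}Q^2\big)\Big].
$$
Hence $O\preceq M_\omega\preceq M_\infty$. For $z=Dx$, summation by parts gives $\sum_jz_jQ(t_j)=-\int XQ'$. As $Q'$ ranges over the mean-zero functions in $L^2$,
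$$
\langle M_\infty z,z\rangle=\min_{c\in\mathbb R}\int(X-c)^2=\min\{\langle\Lambda x',x'\rangle:Dx'=z\}.
$$
Since $D$ is surjective, (1.1) is equivalent to $M\preceq M_\infty$. ∎

Now let $M=\theta M_\omega$ with $\theta>0$ and $\omega\le\infty$, and take $z,v,p$ as in (2.1). Several *nodes* $t_j$ may coincide, so we put $\bar z(t)=\sum_{j:t_j=t}z_j$ and $\bar v(t)=\sum_{j:t_j=t}v_j$. Define
$$
P(t):=\theta\sum_j(z_j-v_j)G_\omega(t,t_j).
$$
This function is continuous, with $P(t_j)=p_j$ and $P(0)=P(T)=0$. It satisfies $P''=\omega^{-2}P$ off the nodes, and for $0<t<T$,
$$
P'(t-)-P'(t+)=\theta\big(\bar z(t)-\bar v(t)\big),\qquad X(t+)-X(t-)=\bar z(t). \tag{A.1}
$$

**Lemma A.1.** We have $|P|\le\mu$. If $\bar v(t)\neq0$ has sign $s$, then $P(t)=s\mu$ and $s\bar z(t)\ge s\bar v(t)>0$.

*Proof.* By (2.1), $|P|\le\mu$ at the nodes, and $|P|$ is convex between them. If $s\bar v(t)>0$, some $j$ with $t_j=t$ has $sv_j>0$, so $P(t)=s\mu$. Thus $sP$ has an interior maximum at $t$, and (A.1) gives $s(\bar z(t)-\bar v(t))\ge0$. ∎

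In particular, $P$ has a kink only where $\bar z\ne0$.

## Appendix B. Proof of Theorem 1

Let $x$ be an $r$-localizing minimizer. Let $\alpha$ be its last jump matching $\tau_1$ and $\beta$ its first jump matching $\tau_2$. On $(\alpha,\beta]$, $x$ equals a constant $c$ with $x_\alpha<c<x_{\beta+1}$, so (2.2) holds there. Moreover $u_\alpha=u_\beta=\mu\ge u_j$ for all $j$.

Let $\bar y$ and $\bar\varepsilon$ be the averages over $(\alpha,\beta]$. Since $x^\star$ is nondecreasing,
$$
b_{\alpha,\beta}(j):=\sum_{i\in(\alpha,j]}(\varepsilon_i-\bar\varepsilon)\ \ge\sum_{i\in(\alpha,j]}(y_i-\bar y),\qquad j\in(\alpha,\beta]. \tag{B.1}
$$

**(Proof of (a))** By Lemma A.1, $P$ is affine on $[t_\alpha,t_\beta]$, say with slope $c'$. If $\theta=0$, take $P=0$. Thus $u_i-u_{i-1}=f_i'(c)+c'\lambda_i$ on $(\alpha,\beta]$. This equals $c+c'-y_i$ under (G) and $1-(1/c-c'/h^2)y_i$ under (P). The increments sum to zero, so they equal $\bar y-y_i$ and $1-y_i/\bar y$, respectively. Now $u_j\le u_\alpha$ and (B.1) give $b_{\alpha,\beta}\ge0$.

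Under (G), it follows that the greatest convex minorant of the noise walk on $[d-r,2d+r]$ has no vertex strictly between $\alpha$ and $\beta$. So it has a face longer than $d-2r$. By Fact 1(a), this has probability at most $\sum_{j=d-2r+1}^{d+2r}1/j\le4r/(d-2r)$.

Under (P), let $r=o(d)$. Kolmogorov's inequality shows that the noise walk oscillates by $o_{\Pr}(\sqrt d)$ within distance $r$ of $d$ and of $2d$. Hence, uniformly in $\alpha$ and $\beta$,
$$
\min b_{\alpha,\beta}=\min b_{d,2d}+o_{\Pr}(\sqrt d).
$$
By Donsker's theorem, $\min b_{d,2d}/\sqrt{a_1d}$ converges in law to the minimum of a Brownian bridge, which is almost surely negative. The claim follows.

**(Proof of (b))** Testing (1.1) on coordinate vectors gives $M_{jj}\le1$. Since $x$ is nondecreasing, $p_j=\min\{M_{jj}z_j,\mu\}\in[0,z_j]$.

We have $S_j\ge0$ at every jump. At the first and the last jump this gives $x_1\ge\min y$ and $x_n\le\max y$. With $A=\max y-\min y$, we obtain $S_\alpha,S_\beta\ge\mu-A$, while $S_j\le\mu$ between $\alpha$ and $\beta$.

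The right side of (B.1) is the chord of $S$ over $[\alpha,\beta]$ minus $S_j$. Therefore $b_{\alpha,\beta}\ge-A$. Since $A=o_{\Pr}(\sigma\sqrt d)$, the Donsker argument of (a) applies. ∎

## Appendix C. Proof of Theorem 2

We minimize $J$ over a restricted set and then verify global optimality, as in the primal–dual witness method [14, 9]. The hypotheses are invariant under a change of sign of the signal and under reversal of the indices. We use both symmetries.

Let $\mathcal C$ be the set of all $x$ such that

* the jumps of $x$ lie in $W_1\cup\dots\cup W_k$ and have sign $s_m$ in $W_m$;
* the value $\hat a_m$ of $x$ on the $m$-th core satisfies $|\hat a_m-a_m|\le\eta$.

This is a compact polyhedron containing $x^\star$. Since $2\eta<\delta$, every point of $\mathcal C$ has a jump in every window. Let $x$ minimize $J$ over $\mathcal C$.

Put $w=\rho\omega$, so that $\gamma w=\rho\mu$. For $1\le m\le k$, put $U_m=[T_m-w,T_m+w]$ and $U_m^+=[T_m-5w,T_m+5w]$.

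**Step 1: the shape of $P$.** Let $(b,b+g)$ be a component of $(0,T)\setminus\bigcup U_m$. By Assumption 1(ii), $g\ge8\kappa\omega$ and $q:=e^{-g/\omega}\le\rho/1000$. By Lemma A.1, $P$ has no kink in this component, so
$$
P(b+t)=c_1e^{-t/\omega}+c_2e^{-(g-t)/\omega},\qquad|c_1|,|c_2|\le\frac\mu{1-q}.
$$
Consequently,
$$
|P'|\le\Big(1+\frac\rho{100}\Big)\gamma\ \text{ on }(b,b+g),\qquad|\omega P'+P|\le\frac{\rho\mu}{100}\ \text{ on }(b,b+4w]. \tag{C.1}
$$

On $U_m$, Lemma A.1 shows that $s_mP'$ can only jump downward. Its absolutely continuous part varies by at most $2w\mu/\omega^2=2\rho\gamma$. Comparison with the slopes on the two sides of $U_m$ gives $|P'|\le1.1\gamma$ everywhere, and
$$
\theta\sum_{t\in U_m}|\bar z(t)-\bar v(t)|\le2\Big(1+\frac\rho{100}\Big)\gamma+2\rho\gamma<(2+4\rho)\gamma.
$$
On the other hand, Assumption 1(i) gives
$$
\theta\sum_{t\in U_m}|\bar z(t)|\ge\theta(\delta-2\eta)\ge(2+4\rho)\gamma.
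$$
So $\bar v\ne0$ somewhere in $U_m$, and $P=s_m\mu$ at that point. It follows that
$$
s_mP\ge(1-2.2\rho)\mu\ \text{ on }U_m,\qquad s_mP\ge(1-6.6\rho)\mu\ \text{ on }U_m^+. \tag{C.2}
$$
With (C.1), this yields
$$
s_mP'\le-(1-7\rho)\gamma\quad\text{on }(T_m+w,T_m+5w], \tag{C.3}
$$
and the mirror inequality on the left. Thus $|P|\le(1-3.7\rho)\mu$ at the endpoints of $U_m^+$. Since $|P|$ is convex on each component,
$$
|P|\le(1-3.7\rho)\mu\quad\text{outside }\bigcup U_m^+. \tag{C.4}
$$

**Step 2: the level constraints have zero multipliers.** On $\mathcal C$, the term $\|Dx\|_1$ is linear. Impose each level constraint at one sample $i_m$ of the $m$-th core. The Karush–Kuhn–Tucker conditions give $u\in\mathbb R^{n-1}$ and numbers $\pi_m$ such that $S=u-p$ satisfies
$$
S_i-S_{i-1}=f_i'(x_i)+\sum_m\pi_m\mathbf 1_{\{i=i_m\}}.
$$
Here $s_mu_j\le\mu$ on $W_m$, with equality at jumps, and $\pm\pi_m>0$ implies $\hat a_m=a_m\pm\eta$. By (C.2) and $|p_j|\le\mu$,
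$$
s_mS_j\le2.2\rho\mu\ \text{ for }j\in W_m,\qquad s_mS_j\ge0\ \text{ for jumps }j\in W_m. \tag{C.5}
$$

Suppose that $\pi_m>0$. Choose two indices as follows.

* Let $\alpha=0$ if $m=0$. Otherwise let $\alpha=\tau_m$ if $s_m=-1$, and let $\alpha$ be the last jump in $W_m$ if $s_m=1$.
* Let $\beta=n$ if $m=k$. Otherwise let $\beta=\tau_{m+1}$ if $s_{m+1}=1$, and let $\beta$ be the first jump in $W_{m+1}$ if $s_{m+1}=-1$.

In every case, (C.5) gives $S_\beta-S_\alpha\le4.4\rho\mu$, and $x_i\ge x_i^\star$ on $(\alpha,\beta]$. This interval meets at most three segments. It contains the $m$-th core and meets no other core. On that core, $x_i-x_i^\star=\eta$ and $\sum\lambda_i\ge8\kappa\omega$. By Assumption 1(iii),
$$
S_\beta-S_\alpha\ge-1.5\rho\mu+8\kappa\omega\eta=6.5\rho\mu,
$$
a contradiction. The case $\pi_m<0$ is symmetric. Hence (2.2) holds for all $i$.

**Step 3: $|S_j|\le2.7\rho\mu$ for all $j$.** By (C.5), $|S|\le2.2\rho\mu$ at $0$, at $n$ and at the jumps of $x$. We claim the same bound at $\tau=\tau_m$ when it is not a jump. Let $s_m=1$. The upper bound is in (C.5). For the lower bound, put $c=x_\tau=x_{\tau+1}$.

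* If $c\ge(a_{m-1}+a_m)/2$, there is a last jump $j<\tau$ in $W_m$, and $x_i\ge x_i^\star$ on $(j,\tau]$.
* Otherwise there is a first jump $j>\tau$ in $W_m$, and $x_i\le x_i^\star$ on $(\tau,j]$.

In both cases $S_\tau\ge S_j-\rho\mu/2\ge-\rho\mu/2$, which proves the claim.

Let $\alpha<\beta$ be consecutive among $0$, $n$ and the jumps of $x$ and of $x^\star$. On $(\alpha,\beta]$ the difference $x_i-x_i^\star$ is constant, say nonnegative. Then $f_i'(x_i)\ge\xi_i$, so $S_\alpha-\rho\mu/2\le S_j\le S_\beta+\rho\mu/2$ on this interval. This proves the bound.

Combining it with (C.2) and (C.4), we get
$$
|u_j|<\mu\ \text{ if }t_j\notin\bigcup U_m^+,\qquad s_mu_j>0\ \text{ if }t_j\in U_m^+. \tag{C.6}
$$

**Step 4: the drift near a true jump.** Let $s_m=1$. By (A.1), the function $P'+\theta X$ has jumps $\theta\bar v\ge0$ on $U_m^+$, and derivative $\omega^{-2}P>0$ between them. So it is nondecreasing there. On $(T_m+w,T_m+5w]$ we have $X=\hat a_m$, and (C.3) gives
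$$
P'\le\theta(\hat a_m-X)-(1-7\rho)\gamma\quad\text{a.e. on }U_m^+.
$$
Let $i>\tau_m$ with $t_i\in U_m^+$, so that $x_i\le\hat a_m$ and $x_i^\star=a_m$. Integrating over $(t_{i-1},t_i)$ and using $\lambda_i\le f_i''\le\kappa\lambda_i$, we find
$$
\begin{aligned}
u_i-u_{i-1}&\le f_i'(x_i)+\theta\lambda_i(\hat a_m-x_i)-(1-7\rho)\gamma\lambda_i\\
&\le f_i'(\hat a_m)-(1-7\rho)\gamma\lambda_i\ \le\ \xi_i-(1-8\rho)\gamma\lambda_i.
\end{aligned}
$$
Sum these inequalities, starting from $u_{\tau_m}\le\mu$, and apply the symmetries. For $j\ne\tau_m$ with $t_j\in U_m^+$, and $I$ as in (b), we obtain
$$
s_mu_j\le\mu+s_m\operatorname{sign}(j-\tau_m)\sum_I\xi_i-(1-8\rho)\gamma\sum_I\lambda_i. \tag{C.7}
$$
At a jump, this is (3.2). If $j\notin W_m$, then $\sum_I\lambda_i>w$, and (C.7) gives $s_mu_j\le\mu+0.5\rho\mu-0.92\rho\mu<\mu$.

**Step 5: conclusion.** We have shown that $|u_j|<\mu$ outside the windows. On $W_m$ we have $0<s_mu_j\le\mu$, with equality at jumps. Hence $u\in\mu\,\partial\|\cdot\|_1(Dx)$, so $x$ minimizes $J$ over $\mathbb R^n$. It satisfies (a) and (b).

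If $x$ is exact, the point found in Step 1 must be $T_m$. Then $S_{\tau_m}=0$ for all $m$, and (2.2) gives (c).

Let $x'$ be another minimizer over $\mathbb R^n$. Since $D^*MD\preceq\theta\Lambda$, the function $J-\frac{1-\theta}2\langle\Lambda\cdot,\cdot\rangle$ is convex by [1, Proposition 2]. Thus $\Lambda x'=\Lambda x$ and $BDx'=BDx$, so the two minimizers have the same $p$. They also have the same values $f_i'$, because $f_i$ is affine when $\lambda_i=0$. By (2.2), they have the same $u$.

The jumps of $x'$ therefore lie in the windows and have the prescribed signs. Its core values equal those of $x$, since each core contains a sample with $\lambda_i>0$. So $x'\in\mathcal C$, and the argument above applies to $x'$.

Finally, if a minimizer over $\mathbb R^n$ lies in $\Pi$, every solution of Problem 1 is a minimizer over $\mathbb R^n$. ∎

## Appendix D. Proof of Theorem 3

Let $x$ be an $r$-localizing minimizer for some $(\mu,B)$. We bound $\mu$ from both sides by quantities that do not depend on $(\mu,B)$.

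**Lower bound.** Put $q=\lfloor n_{\max}/4\rfloor$. Each zero segment contains a fixed block $(\alpha,\alpha+2q]$ on which $x$ is constant. By (2.2) and $|S_j|\le2\mu$,
$$
\Big|\sum_{(\alpha,\alpha+q]}\varepsilon_i-\sum_{(\alpha+q,\alpha+2q]}\varepsilon_i\Big|=|2S_{\alpha+q}-S_\alpha-S_{\alpha+2q}|\le8\mu.
$$
These differences are $k/2+1$ independent $N(0,2q\sigma^2)$ variables. On an event of probability at least $7/8$, their largest modulus forces $\mu\ge c_0\sigma\sqrt{n_{\max}\log k}$, with $c_0>0$ absolute.

**Upper bound.** Let $\mathcal K$ be the closed convex cone of signals all of whose jumps match a true jump. Put $Y=\sup\{\langle y,\phi\rangle:\phi\in\mathcal K,\ \|\phi\|\le1\}$.

By (2.2), $y-x=D^*(u-p)$. Hence $\langle y-x,x\rangle=\mu\|z\|_1-\langle p,z\rangle\ge0$, which gives $\|x\|\le Y$. Moreover, (1.1) and (2.1) imply
$$
\|D^*p\|^2\le\langle M(z-v),z-v\rangle=\langle p,z\rangle-\mu\|v\|_1\le\langle D^*p,x\rangle.
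$$
Thus $\|x-D^*p\|\le\|x\|\le Y$.

Choose one jump of $x$ matching each $\tau_m$, and let $\phi\in\mathcal K$ be the $\{0,1\}$-valued signal with these jumps. Then $\|\phi\|^2\le kn_{\min}$, and
$$
k\mu=\langle u,D\phi\rangle=\langle y,\phi\rangle-\langle x-D^*p,\phi\rangle\le2Y\sqrt{kn_{\min}}.
$$

The cone $\mathcal K$ is contained in a product of $k$ monotone cones, on the blocks $(\tau_m-r,\tau_m+r]$, and $k+1$ lines of constants, on the remaining blocks. By Fact 1(b) and Markov's inequality, with probability at least $7/8$,
$$
Y\le\|x^\star\|+C_0\sigma\sqrt{k\log(2r)},
$$
with $C_0$ absolute. Since $\|x^\star\|=\delta\sqrt{kn_{\min}/2}$, on this event
$$
\mu\le\sqrt2\,\delta n_{\min}+2C_0\sigma\sqrt{n_{\min}\log(2r)}.
$$

The two events and the event in the hypothesis have a common point. Comparing the two bounds there proves the theorem. ∎

## Appendix E. Proofs of Theorems 4 and 5

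Assumption 1(i) holds by (5.1). Put $c=(1-12\rho)\delta/2$, so that $(1-8\rho)\gamma\ge c$. Let $\mathcal E$ be the event that, in every segment, all initial partial sums of $\xi$ have modulus at most $\rho\mu/4$. It implies Assumption 1(iii).

**(Proof of Theorem 4)** Here $\xi=-\varepsilon$, and the spacing hypothesis gives Assumption 1(ii). By Fact 1(c), $\Pr(\mathcal E^c)\le2(k+1)e^{-R}$.

Suppose that $\mathcal E$ holds and the minimizer is not $r$-localizing. By Theorem 2, (3.2) holds with $|I|\ge r$ on one of the $2k$ sides of the true jumps. By Fact 1(c), each side has probability at most $e^{-rc^2/(2\sigma^2)}$. ∎

**(Proof of Theorem 5)** On a segment of level $a$, we have $\xi_i=1-y_i/a$. Since $\delta\le h$, the spacing hypothesis gives $\rho\mu\le2n_{\min}$ for large $C$. The exponent for $\mathcal E^c$ in Fact 1(c) is then
$$
\frac{a\rho^2\mu^2}{32(n_{\max}+\rho\mu/12)}\ge R,
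$$
so again $\Pr(\mathcal E^c)\le2(k+1)e^{-R}$. Below, $\bar y$ is the average of $y$ over the interval $I$ in (3.2).

(a) On $\mathcal E$, each segment has $\sum y_i\ge ln_{\min}/2$. Thus $T_{m+1}-T_m\ge ln_{\min}/(2h^2)$, and Assumption 1(ii) holds for large $C$. By Theorem 2(a) and $\eta\le\rho\delta$, the minimizers over $\mathbb R^n$ lie in $\Pi$.

Put $b=ca/h^2\le\delta/(2h)$. Inequality (3.2) implies $\pm(a-\bar y)\ge b\bar y$, with the sign determined by the side. Hence $\pm(a-\bar y)\ge ab/(1+b)$. The exponent in Fact 1(c) satisfies
$$
\psi\Big(\frac{ab}{1+b}\Big)\ge\frac{ab^2}{2(1+b)^3}\ge\frac{c^2}{2h}\Big(\frac l{h+\delta/2}\Big)^3.
$$
A union bound over the $2k$ sides proves (a).

(b) Except with probability $2ne^{-\rho^2l/19}$, we have $|y_i/x_i^\star-1|\le\rho/3$ for all $i$. Then $\lambda_i\ge(1+\rho)^{-3}/x_i^\star\ge1/(2h)$, and Assumption 1(ii) holds for large $C$.

Now (3.2) implies $\pm(a-\bar y)\ge c(1+\rho)^{-3}\ge(1-15\rho)\delta/2$. By Fact 1(c) with $N=1$, the probability that this happens on some side is at most the last term of the stated bound.

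Outside the exceptional events, the minimizer over $\mathbb R^n$ is exact and satisfies $|x_i/x_i^\star-1|\le\eta/l\le\rho/2$. It therefore lies in $\Pi$, and Theorem 2 completes the proof. ∎

## References

[1] W. Yata, K. Kume, and I. Yamada, "A linearly involved generalized Moreau enhanced model with non-quadratic smooth convex data fidelity functions," arXiv:2509.03258, 2025.

[2] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 035012, 2020.

[3] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, pp. 4481–4494, 2017.

[4] Y. Chen, M. Yamagishi, and I. Yamada, "A unified design of generalized Moreau enhancement matrix for sparsity aware LiGME models," *IEICE Trans. Fundamentals*, vol. E106.A, pp. 1025–1036, 2023.

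[5] C. R. Rojas and B. Wahlberg, "On change point detection using the fused lasso method," arXiv:1401.5408, 2014.

[6] J. Qian and J. Jia, "On stepwise pattern recovery of the fused Lasso," *Comput. Statist. Data Anal.*, vol. 94, 2016.

[7] I. Selesnick, "Total variation denoising via the Moreau envelope," *IEEE Signal Process. Lett.*, vol. 24, 2017.

[8] I. Selesnick, A. Parekh, and I. Bayram, "Convex 1-D total variation denoising with non-convex regularization," *IEEE Signal Process. Lett.*, vol. 22, pp. 141–144, 2015.

[9] M. Malek-Mohammadi, C. R. Rojas, and B. Wahlberg, "A class of nonconvex penalties preserving overall convexity in optimization-based mean filtering," *IEEE Trans. Signal Process.*, vol. 64, 2016; arXiv:1604.06589.

[10] I. Selesnick, A. Lanza, S. Morigi, and F. Sgallari, "Non-convex total variation regularization for convex denoising of signals," *J. Math. Imaging Vis.*, vol. 62, pp. 825–841, 2020.

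[11] N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, "Optimal change-point detection and localization," *Ann. Statist.*, vol. 51, 2023; arXiv:2010.11470.

[12] J. Abramson, J. Pitman, N. Ross, and G. Uribe Bravo, "Convex minorants of random walks and Lévy processes," *Electron. Commun. Probab.*, vol. 16, 2011.

[13] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[14] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.
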